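\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
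\DeclareMathOperator{\Var}{Var}

\title{The sharp stability threshold for linear regression\\ with adaptively collected data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian approximation in linear regression when each covariate may depend on the earlier responses. In fixed dimension $d$, a theorem of Lai and Wei shows that least squares is asymptotically normal if the Gram matrix is stable, that is, within relative error $\delta\to0$ of a deterministic matrix. We determine how small $\delta$ must be when $d$ grows. Under Gaussian noise, least squares is asymptotically normal over convex sets, for all $\delta$-stable designs, if and only if $\delta=o(d^{-3/4})$. No estimator that does not know the sampling policy has a better threshold, although $\delta=o(d^{-1/2})$ suffices for non-adaptive designs and for multi-armed bandits. We also find the minimax approximation error up to absolute constants. Capped at one, it is $\delta d^{3/4}$ over convex sets, $\delta\sqrt{d\log N}$ over polytopes with $N\le e^{\sqrt d}$ facets, and $\delta^{2/3}\sqrt d$ in total variation.
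\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Many learning systems choose their next measurement after seeing the outcomes of the previous ones. The data they leave behind are later used for estimation and testing, often by an analyst who does not know how the choices were made. We consider the linear model
\begin{equation}\label{eq:model}
 y_t=\langle x_t,\theta\rangle+\xi_t,\qquad t=1,\dots,n,
\end{equation}
where $\theta\in\R^d$ is unknown, $\xi_t$ is noise, and the covariate $x_t$ is selected by a \emph{policy} from $(x_1,y_1,\dots,x_{t-1},y_{t-1})$. This covers linear and contextual bandits, adaptive experiments and autoregressions.

Adaptive sampling can destroy the asymptotic normality of least squares \citep{deshpande2018,zhang2020}. The standard condition that restores it is due to \citet{laiwei1982}. It asks that the Gram matrix $S=\sum_tx_tx_t^\top$ satisfy
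\begin{equation}\label{eq:stab}
 \|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le\delta
\end{equation}
with probability tending to one, for a deterministic matrix $\Sigma$ and some $\delta\to0$. Least squares is then approximately $\Nor(\theta,\Sigma^{-1})$, whatever the policy. Their theorem keeps $d$ fixed. Our goal is to find the condition on $\delta$ that replaces it when $d$ grows.

\subsection{Contributions}
We solve this problem for Gaussian noise, with matching non-asymptotic upper and lower bounds.
\begin{enumerate}
\item Least squares is asymptotically normal over convex sets, for every policy satisfying \eqref{eq:stab}, if and only if $\delta d^{3/4}\to0$ (Corollary \ref{cor:threshold}). The sufficiency extends to bounded martingale noise (Corollary \ref{cor:bounded}).

\item We find the smallest error achievable by any estimator, possibly randomized, that does not know the policy. Theorem \ref{thm:convex} gives it for convex sets and for polytopes with any number of facets. In particular, no debiasing or reweighting based on the data alone improves the threshold.

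\item Theorem \ref{thm:tv} gives the smallest error in total variation, for every allowed inflation of the variance. When $\delta d^{3/4}\to0$, a single explicit map turns the data of any stable policy into a Gaussian shift observation. When $\delta d^{3/4}\not\to0$, no such map exists.

\item The proofs rest on two ideas.
\begin{itemize}
\item For least squares, we complete the score to an exactly Gaussian vector. The added term has length of order $\sqrt{\delta d}$, but it changes a convex $1$-Lipschitz function by only $O(\delta\sqrt d+\sqrt\delta)$.
\item For the lower bounds, we use random policies with two batches, whose choices look like fair coin tosses to the analyst. An estimator that discards the second batch has too much variance. An estimator that uses it can be steered by the policy.
\end{itemize}
\end{enumerate}
We are not aware of an earlier necessary and sufficient stability condition in growing dimension.

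\subsection{Related work}
The closest results concern inference after adaptive sampling and Gaussian approximation of martingales.

\paragraph{Inference after adaptive sampling.}
Stability has been established for upper confidence bound algorithms in multi-armed bandits by \citet{kalvit2021}, \citet{khamaruzhang2024} and \citet{han2024}. There the covariates are orthogonal, and the obstruction that we find does not arise. Without stability, \citet{deshpande2018} and \citet{khamaru2021} correct least squares by online debiasing. \citet{lattimore2023} and \citet{lin2023} show that an unrestricted policy can inflate the squared error in one direction by a factor of order $d$. Like theirs, our constructions correlate later covariates with earlier noise. Our policies must in addition keep the Gram matrix almost deterministic, and they defeat Gaussian approximation even when the bias of least squares is negligible in every direction.

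\paragraph{Gaussian approximation of martingales.}
Completing a martingale so that its quadratic variation becomes deterministic is a classical device; see \citet{bolthausen1982} and \citet{mourrat2013} for the scalar case. Vector versions appear in \citet[Proposition 2]{dalalyan2007}, \citet{belloni2018} and \citet{cattaneo2025}, and our Lemma \ref{lem:completion} is an instance of them. Used directly, it places least squares within distance $O(\sqrt{\delta d})$ of a Gaussian vector, which gives normality over convex sets when $\delta=o(d^{-3/2})$. For independent summands, bounds over convex sets were obtained by \citet{bentkus2003} and \citet{fangkoike2024}. The factor $d^{1/4}$ in such bounds is the maximal Gaussian perimeter \citep{ball1993}. \citet{nazarov2003} showed that random polytopes attain it, and we use random polytopes for the same reason.

\paragraph{Equivalence with a Gaussian shift.}
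\citet{reiss2008} and \citet{jirak2026} bound the Le Cam distance between regression with an exogenous design and a Gaussian shift. \citet{dalalyan2007} do so locally for an ergodic diffusion, where the dependence of the design on the past is specified by the model. In our setting this dependence is an unknown nuisance.

\section{Problem setup and main results}\label{sec:setup}
A policy $\pi$ specifies $n$ and the conditional law of each $x_t$ given the earlier covariates and responses. An \emph{estimator} is a possibly randomized map from the data $(x_t,y_t)_{t\le n}$ to $\R^d$. It may use $\Sigma$, $\delta$ and the approximation criterion, but it is not told $\pi$. The least squares estimator is
\[
 \widehat\theta=S^{-1}\sum_tx_ty_t=\theta+S^{-1}M,\qquad M:=\sum_tx_t\xi_t,
\]
defined arbitrarily when $S$ is singular.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. The letters $Z$, $\zeta$ and $\zeta'$ denote standard Gaussian vectors that are independent of everything else. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute. Throughout, $d\ge2$ and $0<\delta\le1/2$.

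\subsection{Preliminaries}
We work under the following two assumptions.

\begin{assumption}[Gaussian noise]\label{ass:noise}
Each $\xi_t$ is $\Nor(0,1)$ and independent of $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$.
\end{assumption}

\begin{assumption}[Stability]\label{ass:stab}
For a deterministic $\Sigma\succ0$, inequality \eqref{eq:stab} holds with probability at least $1-p$.
\end{assumption}

\begin{itemize}
\item Assumption \ref{ass:noise} makes least squares exactly Gaussian under a fixed design, so any failure of normality is caused by the design. It is in force everywhere except in Corollary \ref{cor:bounded}.
\item The substitution $x_t\mapsto\Sigma^{-1/2}x_t$, $\theta\mapsto\Sigma^{1/2}\theta$ preserves all the classes of sets below. \emph{From now on we take $\Sigma=I$.} We let $\Pi(d,\delta)$ be the set of policies, of any length, for which $\|S-I\|\le\delta$ along every run.
\end{itemize}

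For $2\le N<\infty$, let $\cC_N$ be the class of intersections of at most $N$ closed half-spaces. Let $\cC_\infty$ be the class of closed convex sets and $\cB$ the class of Borel sets. For one of these classes $\cA$ and a variance inflation $s\ge0$, define
\begin{align*}
 \err_{\cA,s}(\widetilde\theta)&:=\sup_{A\in\cA}\big|\Pp_{\theta,\pi}(\widetilde\theta-\theta\in A)-\Pp(\sqrt{1+s}\,Z\in A)\big|,\\
 \cE_{\cA}(d,\delta,s)&:=\inf_{\widetilde\theta}\ \sup_{\pi\in\Pi(d,\delta)}\ \sup_{\theta\in\R^d}\ \err_{\cA,s}(\widetilde\theta).
\end{align*}
For example, $\err_{\cC_{2m},0}$ bounds the coverage error of simultaneous confidence intervals for any $m$ contrasts. The complexity of $\cC_N$ enters through
\[
 \Gamma:=\min\{\sqrt{\log N},\,d^{1/4}\}.
\]

\begin{theorem}[{\citealp{ball1993}; Nazarov, see \citealp{kos2008}}]\label{thm:perimeter}
The integral of the standard Gaussian density over the boundary of a convex set in $\R^d$ is at most $4d^{1/4}$. For a set in $\cC_N$ it is also at most $\sqrt{2\log N}+2$.
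\end{theorem}

We use this as follows. Let $f(x)=\max_{j\le N}(\langle a_j,x\rangle-b_j)$ with unit vectors $a_j$. Then $|\nabla f|=1$ almost everywhere, and the sublevel sets of $f$ belong to $\cC_N$. The coarea formula and scaling give
\begin{equation}\label{eq:anti}
 \Pp(|f(\varsigma Z)|\le y)\lesssim\Gamma y\qquad\text{for all }\varsigma\ge1,\ y>0.
\end{equation}

\subsection{Main results}
Our first result concerns convex sets.

\begin{theorem}\label{thm:convex}
For every $2\le N\le\infty$,
\begin{equation}\label{eq:convex}
 \cE_{\cC_N}(d,\delta,0)\asymp\min\{1,\ \delta\sqrt d\,\Gamma\}.
\end{equation}
Moreover, under Assumptions \ref{ass:noise} and \ref{ass:stab}, least squares satisfies
\begin{equation}\label{eq:ols}
 \err_{\cC_N,0}(\widehat\theta)\le p+C\big(\Gamma(\delta\sqrt d+\sqrt\delta)\big)^{1/2}.
\end{equation}
\end{theorem}

The second concerns total variation.

\begin{theorem}\label{thm:tv}
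For every $s\ge0$,
\begin{equation}\label{eq:tv}
 \cE_{\cB}(d,\delta,s)\asymp\min\Big\{1,\ \delta\sqrt{\frac{d}{s+\delta^{2/3}}}\Big\}.
\end{equation}
In particular, $\cE_{\cB}(d,\delta,0)\asymp\min\{1,\delta^{2/3}\sqrt d\}$.
\end{theorem}

The proofs are given in Section \ref{sec:proof-main}. Both minimax rates are attained by
\begin{equation}\label{eq:est}
 \widetilde\theta_a:=\widehat\theta+\big((1+a)I-S\big)^{1/2}\zeta,
\end{equation}
with $a=\delta$ in \eqref{eq:convex} and $a=\max\{s,2\delta^{2/3}\}$ in \eqref{eq:tv}.

The exponent $3/4$ has the following explanation. A stable policy can move $\widehat\theta$ by about $\delta\sqrt d$, in a direction that it chooses after seeing most of the noise. The analyst can mask this move by adding fresh noise, but only a variance of order $o(d^{-1/2})$ can be added without visibly changing a $d$-dimensional Gaussian law. The move is therefore hidden when $\delta\sqrt d\ll d^{-1/4}$.

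Theorem \ref{thm:tv} also describes what happens above the threshold. If $d^{-3/4}\lesssim\delta\ll d^{-1/2}$, a Gaussian estimator exists exactly when $s\gg\delta^2d$, so the necessary inflation can still tend to zero. If $\delta\gtrsim d^{-1/2}$, no bounded inflation is enough.

The gap between $d^{-3/4}$ and $d^{-1/2}$ requires covariates that are both adaptive and non-orthogonal. If the covariates are independent of the noise, then $\widehat\theta$ is conditionally $\Nor(\theta,S^{-1})$, and its error in total variation is $O(\delta\sqrt d)$ by \eqref{eq:gauss-tv}. In a multi-armed bandit that pulls arm $i$ between $(1-\delta)m_i$ and $(1+\delta)m_i$ times, the averages of the first $\lceil(1-\delta)m_i\rceil$ rewards are independent Gaussians, which gives the same error.

We record two consequences, proved in Section \ref{sec:cor}. Both concern sequences of models in which all parameters may vary.

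\begin{corollary}[Threshold for least squares]\label{cor:threshold}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\delta\sqrt d\,\Gamma\to0$.
\item[(ii)] $\err_{\cC_N,0}(\widehat\theta)\to0$ uniformly over $\theta\in\R^d$ and $\pi\in\Pi(d,\delta)$.
\item[(iii)] Statement (ii) holds for some estimator in place of $\widehat\theta$.
\end{enumerate}
For the class of all closed convex sets, (i) reads $\delta=o(d^{-3/4})$.
\end{corollary}

\begin{corollary}[Bounded martingale noise]\label{cor:bounded}
In place of Assumption \ref{ass:noise}, suppose that $|\xi_t|\le B$ and that, given the past and $x_t$, the variable $\xi_t$ has mean zero and variance one. Suppose also that $|x_t|^2\le\ell$ for all $t$. If $d^{3/4}\|S-I\|\to0$ in probability and $B^4\ell\,d^{3/2}\log d\to0$, then $\err_{\cC_\infty,0}(\widehat\theta)\to0$.
\end{corollary}

Suppose, for instance, that the design is as stable as an i.i.d.\ one, with $\delta\asymp\sqrt{d/n}$ and $\ell\asymp d/n$. The condition for convex sets is then $n\gg d^{5/2}$ for Gaussian noise, and $n\gg d^{5/2}\log d$ suffices for bounded noise. The direct use of completion would require $n\gg d^4$.

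Our lower bounds are for estimators that do not know the policy, and we do not determine how much a known policy can help. Also, \eqref{eq:ols} identifies the threshold for least squares, but we do not claim that its rate is sharp.

\section{Proof of Theorems \ref{thm:convex} and \ref{thm:tv}}\label{sec:proof-main}
The upper bounds start by separating the fluctuations of $S$ from those of $M$.

\begin{definition}\label{def:completion}
A \emph{$(\delta,p)$-completion} consists of a $\sigma$-field $\cG$ containing the data, an event $F\in\cG$ with $\Pp(F)\ge1-p$, and $\cG$-measurable $M'\in\R^d$ and $R\succeq0$, such that
\[
 G:=M'+R^{1/2}\zeta\sim\Nor(0,(1+\delta)I)
\]
and, on $F$, we have $M'=M$, $\|R\|\le2\delta$ and $\|S-I\|\le\delta$.
\end{definition}

\begin{lemma}\label{lem:completion}
Under Assumptions \ref{ass:noise} and \ref{ass:stab} there is a $(\delta,p)$-completion with $R=(1+\delta)I-S$ on $F$.
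\end{lemma}
\begin{proof}
Let $x_t'=x_t\one\{\sum_{j\le t}x_jx_j^\top\preceq(1+\delta)I\}$, and put
\[
 M'=\sum_tx_t'\xi_t,\qquad S'=\sum_tx'_tx_t'^\top,\qquad R=(1+\delta)I-S'\succeq0.
\]
Since $x'_t$ is determined before $\xi_t$, successive conditioning gives $\E\exp(\langle b,M'\rangle-b^\top S'b/2)=1$ for every $b\in\R^d$. Hence
\[
 \E e^{\langle b,G\rangle}=\E\exp(\langle b,M'\rangle+b^\top Rb/2)=e^{(1+\delta)|b|^2/2}.
\]
On $F=\{\|S-I\|\le\delta\}$ we have $x'_t=x_t$ for all $t$.
\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
\leavevmode
\begin{enumerate}
\item[(i)] If a $(\delta,p)$-completion exists, then \eqref{eq:ols} holds, whatever the law of the noise.
\item[(ii)] If $\pi\in\Pi(d,\delta)$, then $\err_{\cC_N,0}(\widetilde\theta_\delta)\lesssim\delta\sqrt d\,\Gamma$.
\item[(iii)] If $\pi\in\Pi(d,\delta)$ and $a\ge2\delta$, then $\err_{\cB,a}(\widetilde\theta_a)\lesssim\delta\sqrt{d/a}$.
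\end{enumerate}
\end{proposition}

We next describe the policies used for the lower bounds. Let $k=\lfloor d/2\rfloor$ and write $\theta=(\alpha,\beta)\in\R^k\times\R^k$. If $d$ is odd, we set the remaining coordinate to zero and measure it once with unit weight. That response is pure noise, and we count it as part of the randomness of the estimator.

Fix $\lambda\in(0,1)$ and $\kappa>0$, and put $\Lambda=\lambda/(1-\lambda)$. A \emph{two-batch policy} first uses the covariates $\mathbf e_i$ and $\sqrt{1-\lambda}\,\mathbf e_{k+i}$ for $i\le k$. After rescaling, it observes
\begin{equation}\label{eq:batch1}
 u=\alpha+\xi^{(1)},\qquad v=\beta+\sqrt{1+\Lambda}\,\xi^{(2)}.
\end{equation}
It then chooses signs $\sigma\in\{\pm1\}^k$, uses the covariates $\kappa\sigma_i\mathbf e_i+\sqrt\lambda\,\mathbf e_{k+i}$, and observes
\[
 w=\kappa\,\sigma\odot\alpha+\sqrt\lambda\,\beta+\xi^{(3)}.
\]
Here $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ are independent standard Gaussian vectors. The Gram matrix has the $2\times2$ blocks
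\[
 \begin{pmatrix}1+\kappa^2&\sigma_i\kappa\sqrt\lambda\\ \sigma_i\kappa\sqrt\lambda&1\end{pmatrix},
\]
so every rule for choosing $\sigma$ gives a policy in $\Pi(d,\delta)$ provided that
\begin{equation}\label{eq:admissible}
 \kappa\le\sqrt\lambda\qquad\text{and}\qquad\kappa\sqrt\lambda\le\delta/2.
\end{equation}
The data are equivalent to $(u,v,\sigma)$ together with the residual
\begin{equation}\label{eq:residual}
 w-\sqrt\lambda\,v-\kappa\,\sigma\odot u=\xi^{(3)}-\sqrt\Lambda\,\xi^{(2)}-\kappa\,\sigma\odot\xi^{(1)}.
\end{equation}
We write $z\in\R^k$ for the block of the estimator that corresponds to $\beta$. The next lemma allows us to treat the first batch as independent of its own noise.

\begin{lemma}[Diffuse prior]\label{lem:flat}
Suppose that an estimator has $\err_{\cA,s}\le\varepsilon$, where $\varepsilon>0$, for all $\theta$ and all two-batch policies with parameters $(\lambda,\kappa)$. Let $\Omega$ be a random element, and assign such a policy measurably to each $(\theta,\Omega)$. Then there is a joint law with the following properties.
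\begin{enumerate}
\item[(i)] The variables $(u,v)$, $\xi^{(1)}$, $\xi^{(2)}$, $\xi^{(3)}$, $\Omega$ and the internal randomness of the policy and of the estimator are independent. The parameter $\theta$ is determined by \eqref{eq:batch1}, and $\sigma,w,z$ are generated as above.
\item[(ii)] Let $\varphi(x;\theta,\Omega)$ be, for fixed $(\theta,\Omega)$, an average of indicators of subsets of $\R^k$ in $\cA$ or of their complements. Then
\[
 \big|\E\varphi(z-\beta;\theta,\Omega)-\E\varphi(\sqrt{1+s}\,Z;\theta,\Omega)\big|\le3\varepsilon.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
First draw $\theta\sim\Nor(0,L^2I)$ independently of the noise and of $\Omega$. Conditioning on $(\theta,\Omega)$ gives (ii) with $\varepsilon$ in place of $3\varepsilon$. Now draw $(u,v)\sim\Nor(0,L^2I)$ independently instead. Given the noise, this translates the law of $\theta$ by $-(\xi^{(1)},\sqrt{1+\Lambda}\,\xi^{(2)})$. The other variables are generated from $\theta$ and the noise in the same way in both models. By \eqref{eq:gauss-tv}, the two joint laws are within $\varepsilon$ in total variation when $L$ is large.
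\end{proof}

When $\cA=\cB$, every measurable $\varphi$ with values in $[0,1]$ is allowed in (ii).

\begin{proposition}[Lower bound for polytopes]\label{prop:poly}
Let $2\le N\le e^{\sqrt d}$. For every estimator there are $\theta$ and a two-batch policy in $\Pi(d,\delta)$ such that $\err_{\cC_N,0}\gtrsim\min\{1,\delta\sqrt{d\log N}\}$.
\end{proposition}

\begin{proposition}[Lower bound in total variation]\label{prop:tv}
Let $s\ge0$. For every estimator there are $\theta$ and a two-batch policy in $\Pi(d,\delta)$ such that $\err_{\cB,s}\gtrsim\min\{1,\delta\sqrt{d/(s+\delta^{2/3})}\}$.
\end{proposition}

The three propositions are proved in Sections \ref{sec:upper}--\ref{sec:tv}.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The upper bounds follow from Lemma \ref{lem:completion} and Proposition \ref{prop:upper}(i) and (ii). For $N\le e^{\sqrt d}$ the lower bound is Proposition \ref{prop:poly}. For larger $N$, use $\cC_N\supseteq\cC_{N'}$ with $N'=\lfloor e^{\sqrt d}\rfloor$, for which $\log N'\asymp\sqrt d$.
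\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
The lower bound is Proposition \ref{prop:tv}. For the upper bound, apply Proposition \ref{prop:upper}(iii) with $a=\max\{s,2\delta^{2/3}\}$. If $a>s$, changing the target variance from $1+a$ to $1+s$ costs at most $Ca\sqrt d$ by \eqref{eq:gauss-tv}. In that case $a=2\delta^{2/3}$, so $a\sqrt d\asymp\delta\sqrt{d/a}$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}
A closed convex set is a decreasing intersection of countably many polytopes. In (i) and (ii) it is therefore enough to consider $A=\{f\le0\}$ with $f$ as in \eqref{eq:anti}. Such an $f$ is convex and $1$-Lipschitz. On $F$,
\begin{equation}\label{eq:remainder}
 |\widehat\theta-\theta-M|=|(S^{-1}-I)M|\le2\delta|M'|,
\end{equation}
and Jensen's inequality gives $\E|M'|\le\E|G|\le2\sqrt d$. By \eqref{eq:gauss-tv}, the law of $G$ is within $C\delta\sqrt d$ of $\Nor(0,I)$. This is absorbed by the bounds in (i) and (ii) whenever they are below one, so we may compare with $G$ in place of $Z$.

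\textit{Step 1: The effect of completion on a convex function.}
We claim that every convex $1$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:convex-effect}
 \E\big[\one_F|f(G)-f(M')|\big]\le2\delta\sqrt d+\sqrt{2\delta}.
\end{equation}
By mollification we may assume that $f$ is smooth with bounded Hessian. Convexity gives $f(G)-f(M')\le\langle\nabla f(G),R^{1/2}\zeta\rangle$. Jensen's inequality and Gaussian integration by parts in $\zeta$ then give
\[
 0\le\E[f(G)\mid\cG]-f(M')\le\E[\tr(R\,\nabla^2f(G))\mid\cG].
\]
Since $\nabla^2f\succeq0$ and $\|R\|\le2\delta$ on $F$, we have $\one_F\tr(R\,\nabla^2f(G))\le2\delta\tr\nabla^2f(G)$. The right side depends only on the Gaussian vector $G$. Integrating by parts again, now in $G$,
\[
 \E\tr\nabla^2f(G)=\frac{\E\langle G,\nabla f(G)\rangle}{1+\delta}\le\sqrt d.
\]
Finally, the Gaussian Poincar\'e inequality gives $\Var(f(G)\mid\cG)\le\|R\|\le2\delta$ on $F$. These bounds prove \eqref{eq:convex-effect}.

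\textit{Step 2: Proof of (i).}
By \eqref{eq:remainder} and \eqref{eq:convex-effect},
\[
 \E\big[\one_F|f(\widehat\theta-\theta)-f(G)|\big]\le\rho:=6\delta\sqrt d+\sqrt{2\delta}.
\]
For $y>0$, Markov's inequality and \eqref{eq:anti} yield
\[
 |\Pp(\widehat\theta-\theta\in A)-\Pp(G\in A)|\le p+\rho/y+\Pp(|f(G)|\le y)\le p+\rho/y+C\Gamma y.
\]
Take $y=\sqrt{\rho/\Gamma}$.

\textit{Step 3: Proof of (ii).}
Here $p=0$ and $\widetilde\theta_\delta-\theta=G+(S^{-1}-I)M$. We have $|M|\le|G|+\sqrt{2\delta}\,|\zeta|$, and $\Pp(2\delta|\zeta|^2>d)\le2\delta$. Therefore
\[
 |\Pp(\widetilde\theta_\delta-\theta\in A)-\Pp(G\in A)|\le2\delta+\Pp\big(|f(G)|\le2\delta(|G|+\sqrt d)\big).
\]
Let $G_1=\sqrt{1+1/d}\,G$. The ratio of the density of $G$ to that of $G_1$ at $x$ is at most $2e^{-|x|^2/(6d)}$. Splitting according to $m\sqrt d\le|G|<(m+1)\sqrt d$ and using \eqref{eq:anti}, we bound the last probability by
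\[
 2\sum_{m\ge0}e^{-m^2/6}\,\Pp\big(|f(G_1)|\le2\delta(m+2)\sqrt d\big)\lesssim\delta\sqrt d\,\Gamma.
\]

\textit{Step 4: Proof of (iii).}
Since $(1+a)I-S=R+(a-\delta)I$, the vector $\widetilde\theta_a-\theta$ has the law of
\[
 G+(S^{-1}-I)M+\sqrt{a-\delta}\,\zeta'.
\]
Without the middle term this law is $\Nor(0,(1+a)I)$. Condition on everything except $\zeta'$. By \eqref{eq:gauss-tv} and \eqref{eq:remainder}, removing the middle term costs at most $\delta\,\E|M|/\sqrt{a-\delta}\lesssim\delta\sqrt{d/a}$ in total variation. \qed

\section{Proof of Proposition \ref{prop:poly}}\label{sec:poly}
In this section $\Gamma^2=\log N\le\sqrt d\le2\sqrt k$. We take
\begin{equation}\label{eq:par-poly}
 \lambda=\frac{c_1^2}{\Gamma^2},\qquad h=\min\Big\{h_0,\frac{\delta\sqrt k}{2\sqrt\lambda}\Big\},\qquad\kappa=\frac h{\sqrt k}.
\end{equation}
The small absolute constant $c_1\le1/2$ is fixed in Lemma \ref{lem:signal}, and $h_0\le c_1/2$ is fixed afterwards. Then \eqref{eq:admissible} holds and $h\asymp\min\{1,\delta\sqrt d\,\Gamma\}$. Let $\varepsilon>0$ bound the error of the estimator for all $\theta$ and all two-batch policies with these parameters. We show that $\varepsilon\gtrsim h$.

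\textit{Step 1: Two random policies.}
Let $\Omega=(\omega_1,\dots,\omega_N)$ consist of independent $\Nor(0,I_k)$ vectors. They will be the facet normals of a polytope. For $\tau\in\{+1,-1\}$, assign to $(\theta,\Omega)$ the policy
\[
 J=\arg\max_j\langle\omega_j,v-\beta\rangle,\qquad\sigma=\tau\,\sgn(\omega_J)\odot\sgn(\alpha-u).
\]
For fixed $(\theta,\Omega)$ this is a function of $(u,v)$, in which $\alpha$, $\beta$ and the $\omega_j$ appear as constants. Let $\Pp_\tau$ be the law given by Lemma \ref{lem:flat}.

Let $\bar\xi$ be the vector of absolute values of the entries of $\xi^{(1)}$, and put
\[
 g=\sgn(\omega_J)\odot\bar\xi,\qquad\eta=\xi^{(3)}+\tau\kappa g.
\]
The index $J$ is a function of $(\Omega,\xi^{(2)})$, and the signs of $\alpha-u=-\xi^{(1)}$ are fair and independent of $\bar\xi$. Hence, for either $\tau$, the vector $\sigma$ is uniform and independent of $(u,v,\bar\xi,\xi^{(2)},\xi^{(3)},\Omega)$. The residual \eqref{eq:residual} equals $\eta-\sqrt\Lambda\,\xi^{(2)}$.

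It follows that the data and $\beta$ are functions of $(u,v,\sigma,\xi^{(2)},\eta)$ that do not depend on $\tau$. The two laws of $(u,v,\sigma,\bar\xi,\xi^{(2)},\Omega,\eta)$ differ only in the conditional mean $\tau\kappa g$ of $\eta$. Let $\Pp_0$ be the law in which this mean is zero. With $\Xi=\langle g,\eta\rangle/\sqrt k$, we have $\E_0\Xi^2=1$ and
\[
 L_\tau:=\frac{d\Pp_\tau}{d\Pp_0}=\exp\big(\tau h\,\Xi-\kappa^2|g|^2/2\big).
\]
Since $|g|^2\sim\chi^2_k$ and $h\le1/2$,
\begin{equation}\label{eq:lr}
 \E_0(L_\tau-1-\tau h\,\Xi)^2=\E_0\big[e^{\kappa^2|g|^2}-1-\kappa^2|g|^2\big]=(1-2h^2/k)^{-k/2}-1-h^2\lesssim h^4.
\end{equation}
In particular $\TV(\Pp_\tau,\Pp_0)\lesssim h$.

\textit{Step 2: The test statistic.}
Define
\[
 X=\sqrt{1-\lambda}\,\xi^{(2)}+\sqrt\lambda\,\eta,\qquad D=z-v-\sqrt\lambda\,(\eta-\sqrt\Lambda\,\xi^{(2)}).
\]
Then $z-\beta=X+D$, and $D$ is a function of the data and of the randomness of the estimator. Under $\Pp_0$, the vector $X$ is standard Gaussian and uncorrelated with the residual. Thus $X$, $D$ and $\Omega$ are independent under $\Pp_0$.

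Let $Y_N$ denote the maximum of $N$ independent $\Nor(0,1)$ variables. Put
\[
 H(x)=\max_j\frac{\langle\omega_j,x\rangle}{\sqrt k},\qquad U=\Gamma\,(H(X)-\E Y_N),\qquad U'=\Gamma\,(H(z-\beta)-\E Y_N).
\]
Under $\Pp_0$, the variable $H(X)$ has the law of $Y_N|X|/\sqrt k$ with independent factors. By \eqref{eq:max},
\begin{equation}\label{eq:tight}
 \E_0U^2\le2\Gamma^2\Big(\Var Y_N+(\E Y_N)^2\,\E\big(|X|/\sqrt k-1\big)^2\Big)\lesssim1+\Gamma^4/k\lesssim1.
\end{equation}
Let $\Phi$ be the standard normal distribution function. The next two lemmas say that the policy can move $U$, and that an accurate estimator must keep $U'$ close to $U$.

\begin{lemma}\label{lem:signal}
There are absolute constants $c_1,c_2>0$ such that $\E_0[\Phi(U)\,\Xi]\ge c_2$ when $\lambda$ is given by \eqref{eq:par-poly}.
\end{lemma}

\begin{lemma}\label{lem:rigid-poly}
If $h_0$ is a small enough absolute constant and $\varepsilon\le h_0$, then $\E_0(\Phi(U')-\Phi(U))^2\le c_2^2/4$.
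\end{lemma}

\textit{Step 3: Conclusion.}
If $\varepsilon>h_0$ there is nothing to prove, so assume $\varepsilon\le h_0$. For fixed $\Omega$, the variable $\Phi(U')=\int\one\{U'>y\}\,d\Phi(y)$ is an average of indicators that $z-\beta$ lies outside a set in $\cC_N$. By Lemma \ref{lem:flat}, its expectations under $\Pp_{+1}$ and $\Pp_{-1}$ are within $3\varepsilon$ of the same number. Using \eqref{eq:lr}, the two lemmas and the Cauchy--Schwarz inequality,
\[
 6\varepsilon\ge\E_0[\Phi(U')(L_{+1}-L_{-1})]\ge2h\,\E_0[\Phi(U')\,\Xi]-Ch^2\ge c_2h-Ch^2.
\]
After decreasing $h_0$ if necessary, this gives $\varepsilon\gtrsim h$. \qed

\subsection{Proof of Lemma \ref{lem:signal}}
Let $J'=\arg\max_j\langle\omega_j,X\rangle$. We integrate by parts in $\eta$ and then average over $\bar\xi$, which is independent of $(\Omega,\xi^{(2)},\eta)$ under $\Pp_0$. Since $\Gamma\sqrt\lambda=c_1$,
\begin{align}
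 \E_0[\Phi(U)\,\Xi]&=\frac{c_1}{k}\,\E_0[\Phi'(U)\langle\omega_{J'},g\rangle]
 =\frac{c_1}k\sqrt{\frac2\pi}\,\E_0[\Phi'(U)\langle\omega_{J'},\sgn\omega_J\rangle]\notag\\
 &\ge\frac{c_1}k\sqrt{\frac2\pi}\,\E_0\big[\Phi'(U)\,\|\omega_{J'}\|_1\,(1-2\cdot\one\{J\ne J'\})\big].\label{eq:ibp}
\end{align}

\textit{Step 1: The main term.}
Decomposing $\omega_{J'}$ along $X$ shows that $|\omega_{J'}|^2$ has the law of $Y_N^2+\chi^2_{k-1}$. Hence $\E_0|\omega_{J'}|^2\lesssim k$ and $\Pp_0(|\omega_{J'}|\ge c\sqrt k)\ge3/4$. For $k=1$ the latter holds because $N\le5$ and $Y_N$ has no atom at zero.

Rotating $X$ and all the $\omega_j$ together preserves their joint law. Given $U$ and $|\omega_{J'}|$, the direction of $\omega_{J'}$ is therefore uniform, and the conditional mean of $\|\omega_{J'}\|_1$ is at least $\sqrt{2k/\pi}\,|\omega_{J'}|$. By \eqref{eq:tight}, $\Pp_0(|U|\le C)\ge3/4$. We conclude that
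\begin{equation}\label{eq:mainterm}
 \E_0[\Phi'(U)\|\omega_{J'}\|_1]\ge ck,
\end{equation}
where $c$ does not depend on $c_1$.

\textit{Step 2: The maximizer rarely changes.}
Condition on $\xi^{(2)}$ and $X$, and let $\phi$ be the angle between them. If $0<\phi<\pi$, project the $\omega_j$ onto the plane that they span. The projections are independent standard Gaussian points. The event $J\ne J'$ requires an outer edge normal of their convex hull to lie in the arc between the two directions. By rotation invariance and \eqref{eq:hull}, its conditional probability is at most $C\phi\,\Gamma$. This bound is trivial if $\phi\in\{0,\pi\}$.

To find $\E_0\phi$, consider the probability that $\langle Z,\xi^{(2)}\rangle$ and $\langle Z,X\rangle$ have opposite signs. Conditioning on $(\xi^{(2)},X)$ shows that it equals $\E_0\phi/\pi$. Conditioning on $Z$ shows that it equals $\arccos(\sqrt{1-\lambda})/\pi$. Thus $\E_0\phi=\arcsin\sqrt\lambda$, and $\Pp_0(J\ne J')\lesssim c_1$. By the Cauchy--Schwarz inequality,
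\[
 \E_0\big[\Phi'(U)\|\omega_{J'}\|_1\one\{J\ne J'\}\big]\le\big(k\,\E_0|\omega_{J'}|^2\,\Pp_0(J\ne J')\big)^{1/2}\lesssim k\sqrt{c_1}.
\]
Insert this and \eqref{eq:mainterm} into \eqref{eq:ibp}, and take $c_1$ small. \qed

\subsection{Proof of Lemma \ref{lem:rigid-poly}}
Lemma \ref{lem:flat} gives $|\Pp_{+1}(U'\le y)-\Pp_0(U\le y)|\le3\varepsilon$ for every $y$. Together with \eqref{eq:lr}, this shows that
\[
 \sup_y|\Pp_0(U'\le y)-\Pp_0(U\le y)|\lesssim h_0.
\]
Let $W=\Gamma\langle\omega_{J'},D\rangle/\sqrt k$, with $J'$ as above. Evaluating the maximum $H(X+D)$ at the index $J'$ gives $U'\ge U+W$. The map $(X,\Omega)\mapsto(-X,-\Omega)$ preserves the law of $(X,\Omega,D)$ under $\Pp_0$, and it sends $(U,W)$ to $(U,-W)$. In view of \eqref{eq:tight}, the claim follows from Lemma \ref{lem:compact} in Appendix \ref{app:lemmas}. \qed

\section{Proof of Proposition \ref{prop:tv}}\label{sec:tv}
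For a large absolute constant $K\ge1$ and a small absolute constant $h_0\le1$, take
\[
 \Lambda=K(s+\delta^{2/3}),\qquad h=\min\Big\{h_0,\frac{\delta\sqrt k}{2\sqrt\Lambda}\Big\},\qquad\kappa=h\sqrt{\frac{1+\Lambda}k}.
\]
Since $\Lambda\ge\delta$, we have $\kappa\sqrt\lambda=h\sqrt{\Lambda/k}\le\delta/2\le\lambda$. Hence \eqref{eq:admissible} holds and $\kappa\le1$. Since $\Lambda\ge\delta^{2/3}$, we also have
\begin{equation}\label{eq:h-small}
 h\le\min\{1,\Lambda\sqrt k\}.
\end{equation}
Let $\varepsilon>0$ bound $\err_{\cB,s}$ for all $\theta$ and all two-batch policies with these parameters. It again suffices to show that $\varepsilon\gtrsim h$. Put
\[
 q=\sqrt{1+\Lambda+\kappa^2},\qquad\gamma=\frac\kappa q,\qquad\nu=\frac q{\sqrt{\Lambda(1+\Lambda)}},
\]
so that $h/\sqrt2\le\gamma\sqrt k\le h$ and $\nu^2\le2/\Lambda$.

\textit{Step 1: A policy with hidden phases.}
Let $\Omega=(b_i,\omega_i)_{i\le k}$, where the $b_i$ are uniform on $[0,2\pi)$, the $\omega_i$ are fair signs, and all are independent. The policy computes
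\[
 \vartheta_i=b_i+\omega_iu_i+\nu v_i\pmod{2\pi}
\]
and draws the signs $\sigma_i$ independently with means $\cos\vartheta_i$. This policy does not involve $\theta$. We work under the law of Lemma \ref{lem:flat}.

Because the $b_i$ are uniform, the pairs $(\vartheta_i,\sigma_i)$ are i.i.d.\ and independent of $(u,v)$, the noise and the $\omega_i$. Each $\sigma_i$ is a fair sign. Given $\sigma_i$, the phase $\vartheta_i$ has density $(1+\sigma_i\cos\vartheta)/(2\pi)$, so
\begin{equation}\label{eq:phase}
 \E[e^{\im\vartheta_i}\mid\sigma_i]=\sigma_i/2.
\end{equation}
Let $r$ be the residual \eqref{eq:residual} divided by $q$, which is a standard Gaussian vector. Let $\cD$ be generated by $(u,v,\sigma,r)$ and the randomness of the estimator. Given $\cD$, the variables $\vartheta_i$, $\omega_i$ and $(\xi^{(1)}_i,\xi^{(2)}_i)$, $i\le k$, are all independent. Gaussian conditioning in \eqref{eq:residual} gives
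\begin{equation}\label{eq:posterior}
 \alpha_i-u_i\mid\cD\sim\Nor(\gamma\sigma_ir_i,\,1-\gamma^2),\qquad
 \beta_i-v_i\mid\cD\sim\Nor(r_i/\nu,\,V),
\end{equation}
where $V=(1+\Lambda)(1+\kappa^2)/q^2\in[1,2]$. Let
\[
 D=z-v-r/\nu
\]
be the difference between the estimator and the conditional mean of $\beta$. It is $\cD$-measurable.

\begin{lemma}\label{lem:rigid-tv}
The quantity $\varrho:=\E\min\{1,|D|^2/(\Lambda k)\}$ satisfies
\[
 \varrho\lesssim\frac{\varepsilon}{\min\{1,\Lambda\sqrt k\}}+\frac1K.
\]
\end{lemma}

Fix $K$ so large that the second term contributes at most $1/800$. If $\varrho>1/400$, then the lemma and \eqref{eq:h-small} give $\varepsilon\gtrsim h$. From now on we assume that $\varrho\le1/400$.

\textit{Step 2: The test.}
Given $(z,\theta,\Omega)$, draw independent signs $B_i$ with means $-\omega_i\cos(b_i+\omega_i\alpha_i+\nu z_i)$, and let
\[
 T=\sin\Big(k^{-1/2}\sum_iB_i\Big).
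\]
If $z$ is replaced by $\beta+\sqrt{1+s}\,Z$, the phases $b_i$ are independent of all the other arguments. The $B_i$ are then independent fair signs, and $T$ has mean zero. Lemma \ref{lem:flat}, applied to the conditional mean of $(1+T)/2$, gives
\begin{equation}\label{eq:test-upper}
 \E T\le6\varepsilon.
\end{equation}

\textit{Step 3: The signs are biased.}
For the actual estimator,
\[
 b_i+\omega_i\alpha_i+\nu z_i=\vartheta_i+\omega_i(\alpha_i-u_i)+r_i+\nu D_i\pmod{2\pi}.
\]
The $B_i$ are thus independent given $\cD$. By \eqref{eq:posterior},
\[
 \E[\omega_ie^{\im\omega_i(\alpha_i-u_i)}\mid\cD]=\im\,\E[\sin(\alpha_i-u_i)\mid\cD]=\im\,\sigma_i\,e^{-(1-\gamma^2)/2}\sin(\gamma r_i).
\]
Multiplying by \eqref{eq:phase} and by $-e^{\im(r_i+\nu D_i)}$, and taking real parts, we obtain
\begin{equation}\label{eq:mi}
 m_i:=\E[B_i\mid\cD]=\tfrac12e^{-(1-\gamma^2)/2}\sin(\gamma r_i)\sin(r_i+\nu D_i).
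\end{equation}
Since $\gamma\le1$, we have $\E[\sin(\gamma r_i)\sin r_i]=e^{-(1+\gamma^2)/2}\sinh\gamma\ge\gamma/3$. The effect of $D$ is controlled by the Cauchy--Schwarz and Jensen inequalities:
\[
 \frac1k\sum_i\E\big[|\sin(\gamma r_i)|\,|\sin(r_i+\nu D_i)-\sin r_i|\big]
 \le\gamma\Big(\E\min\Big\{4,\frac{\nu^2|D|^2}k\Big\}\Big)^{1/2}\le2\gamma\sqrt\varrho\le\frac\gamma{10}.
\]
It follows that
\begin{equation}\label{eq:bias}
 k^{-1/2}\sum_i\E m_i\gtrsim\gamma\sqrt k\gtrsim h.
\end{equation}

\textit{Step 4: Conclusion.}
Let $t_k=\tan(k^{-1/2})\in[k^{-1/2},2k^{-1/2}]$. By conditional independence,
\[
 \E[T\mid\cD]=\cos^k(k^{-1/2})\,\operatorname{Im}\prod_i(1+\im\,t_km_i),
\]
and $\cos^k(k^{-1/2})\ge1/2$. Expanding the product shows that its imaginary part differs from $t_k\sum_im_i$ by at most $\sinh x-x$, where $x=t_k\sum_i|m_i|$. By \eqref{eq:mi}, $x\le(h/k)\sum_i|r_i|$. The function $\sinh x-x$ is increasing and convex on $[0,\infty)$, so
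\[
 \E[\sinh x-x]\le\E\big[\sinh(h|r_1|)-h|r_1|\big]\lesssim h^3.
\]
Together with \eqref{eq:bias}, this gives $\E T\gtrsim h$ when $h_0$ is small. Now apply \eqref{eq:test-upper}. \qed

\subsection{Proof of Lemma \ref{lem:rigid-tv}}
Let $A=\max\{\Lambda k,\sqrt k\}$, let $\psi(y)=\min\{1,(y-k)_+/A\}$, and let $Q\sim\chi^2_k$. Since $\psi$ is $(1/A)$-Lipschitz, Lemma \ref{lem:flat} gives
\begin{equation}\label{eq:chi-upper}
 \E\psi(|z-\beta|^2)\le\E\psi((1+s)Q)+3\varepsilon\le\E\psi(Q)+sk/A+3\varepsilon.
\end{equation}
Given $\cD$, we have $z-\beta\sim\Nor(D,VI)$ by \eqref{eq:posterior}. Thus $|z-\beta|^2/V$ is a noncentral chi-square variable with noncentrality $\mu=|D|^2/V\ge|D|^2/2$. It has the law of $Q+Y$, where $Y\ge0$ is independent of $Q$ and $\E[e^{-xY}\mid\cD]=\exp(-\mu x/(1+2x))$ for $x\ge0$. As $A\ge1$,
\[
 \E[\min\{1,Y/A\}\mid\cD]\ge1-e^{-\mu/(A+2)}\gtrsim\min\{1,|D|^2/A\}.
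\]
The event $k\le Q\le k+\sqrt k/2$ has probability at least $c$, and on it $\psi(Q+Y)-\psi(Q)\ge\min\{1/2,Y/A\}$. Since $\psi$ is nondecreasing and $V\ge1$,
\[
 \E\psi(|z-\beta|^2)\ge\E\psi(Q)+c\,\E\min\{1,|D|^2/A\}.
\]
Comparing with \eqref{eq:chi-upper},
\[
 \varrho\le\frac A{\Lambda k}\,\E\min\{1,|D|^2/A\}\lesssim\frac{A\varepsilon}{\Lambda k}+\frac s\Lambda,
\]
which is the claim. \qed

\section{Proof of Corollaries}\label{sec:cor}
\subsection{Proof of Corollary \ref{cor:threshold}}
Since $\Gamma\le\sqrt d$, we have $(\Gamma\sqrt\delta)^2\le\delta\sqrt d\,\Gamma$. Hence (i) implies (ii) by \eqref{eq:ols}. Clearly (ii) implies (iii), and (iii) implies (i) by \eqref{eq:convex}. \qed

\subsection{Proof of Corollary \ref{cor:bounded}}
Choose a deterministic sequence $\delta\le1/4$ such that
\[
 \delta d^{3/4}\to0,\qquad\Pp(\|S-I\|>\delta)\to0,\qquad\frac{\delta^2}{B^4\ell\log d}\to\infty.
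\]
By Proposition \ref{prop:upper}(i), it suffices to construct a $(2\delta,p)$-completion with $p\to0$.

We generate the data sequentially by the Skorokhod embedding \citep[Appendix I]{hallheyde1980}. Given the past and $x_t$, the noise $\xi_t$ is the value of a fresh Brownian motion at its exit time $\tau_t$ from a random subinterval of $[-B,B]$. The conditional mean of $\tau_t$ is one. Its $m$th conditional moment is at most $m!B^{2m}$, by comparison with the exit time from $[-B,B]$. Multiply these Brownian paths by $x_t$ and concatenate them. This gives a continuous martingale with terminal value $M$ and terminal quadratic variation $\widetilde S=\sum_t\tau_tx_tx_t^\top$.

Let $x'_t=x_t\one\{\sum_{j\le t}x_jx_j^\top\preceq2I\}$ and $\Delta_t=(\tau_t-1)x_t'x_t'^\top$. Write $\E_{t-1}$ for expectation given the past and $x_t$. Since $\Delta_t$ has rank at most one and $B\ge1$, the moment bounds give
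\[
 \log\E_{t-1}e^{a\Delta_t}\preceq Ca^2B^4\ell\,x'_tx_t'^\top\qquad\text{whenever }|a|B^2\ell\le c.
\]
The right sides sum to at most $2Ca^2B^4\ell\,I$. Apply \eqref{eq:tropp} to $\pm\Delta_t$, with $a$ a small constant multiple of $\delta/(B^4\ell)$. This yields
\[
 \Pp\Big(\Big\|\sum_t\Delta_t\Big\|\ge\delta\Big)\le2d\exp\Big(-\frac{c\delta^2}{B^4\ell}\Big)\to0.
\]
Hence the event $F=\{\|S-I\|\le\delta,\ \|\widetilde S-S\|<\delta\}$ has probability tending to one.

Stop the continuous martingale when the largest eigenvalue of its quadratic variation first reaches $1+2\delta$. Let $M'$ and $S'$ be the terminal value and quadratic variation of the stopped martingale, and let $R=(1+2\delta)I-S'\succeq0$. Novikov's criterion gives $\E\exp(\langle b,M'\rangle-b^\top S'b/2)=1$ for all $b$. As in Lemma \ref{lem:completion}, it follows that $M'+R^{1/2}\zeta\sim\Nor(0,(1+2\delta)I)$. On $F$ no stopping occurs, so $M'=M$ and $\|R\|\le4\delta$. \qed

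\appendix
\section{Probabilistic Tools}\label{app:tools}
For $\varsigma>0$ and $V\succ0$,
\begin{equation}\label{eq:gauss-tv}
 \TV\big(\Nor(x,\varsigma^2I),\Nor(x',\varsigma^2I)\big)\le\frac{|x-x'|}{2\varsigma},\qquad
 \TV\big(\Nor(0,V),\Nor(0,I)\big)\lesssim\|V-I\|_{\mathrm F},
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm; see \citet{devroye2018}.

The maximum $Y_N$ of $N\ge2$ independent standard normal variables satisfies
\begin{equation}\label{eq:max}
 \E Y_N^2\lesssim\log N,\qquad\Var Y_N\lesssim1/\log N;
\end{equation}
see \citet{chatterjee2014}.

The convex hull of $N\ge2$ independent standard Gaussian points in the plane satisfies
\begin{equation}\label{eq:hull}
 \E[\text{number of edges}]\lesssim\sqrt{\log N},
\end{equation}
where a segment counts as two edges \citep{renyi1963}.

Finally, let $(\Delta_t)$ be adapted symmetric $d\times d$ matrices and let $a>0$. Suppose that $\log\E_{t-1}e^{a\Delta_t}\preceq V_t$ for predictable matrices $V_t$ with $\sum_tV_t\preceq vI$. Then \citep[Theorem 2.3]{tropp2011}
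\begin{equation}\label{eq:tropp}
 \Pp\Big(\lambda_{\max}\Big(\sum_t\Delta_t\Big)\ge y\Big)\le d\,e^{-ay+v}.
\end{equation}

\section{Technical Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:compact}
For all $C_0,\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $U,U',W$ be real random variables such that $\E U^2\le C_0$, $U'\ge U+W$, and $(U,W)$ has the same law as $(U,-W)$. If $\sup_y|\Pp(U'\le y)-\Pp(U\le y)|\le\epsilon'$, then $\E\min\{1,(U'-U)^2\}\le\epsilon$.
\end{lemma}
\begin{proof}
Suppose not, and take counterexamples $(U_m,U'_m,W_m)$ with $\epsilon'=1/m$. The sequences $(U_m)$ and $(U'_m)$ are tight. So is $(W_m)$, because $W_m$ is symmetric and $W_m\le U'_m-U_m$. Let $(U,U',W)$ be a subsequential limit in law. It satisfies the first three hypotheses, $U'$ has the law of $U$, and $\E\min\{1,(U'-U)^2\}\ge\epsilon$.

Since $W$ is symmetric and $W\le|U|+|U'|$, it is square integrable, and $\E W=\E[UW]=0$. The nonnegative variable $U'-U-W$ therefore has mean zero, so $U'=U+W$ almost surely. Then $\E U'^2=\E U^2+\E W^2$ forces $W=0$. Thus $U'=U$, which is a contradiction.
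\end{proof}

\end{document}
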